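# LEAST SQUARES REFITTING VERSUS BACKPROPAGATION FOR LOGISTIC NETWORKS WITH TWICE-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of fitting a logistic network with one hidden layer to an $s$-smooth regression function on $[0,1]^d$. The response is bounded and independently twice censored, and the censoring weights are bounded and known or estimated at nearly the root-$n$ rate. First, let any algorithm produce a hidden layer of width $n^{d/(2s+d)}$ from the data, with polynomially bounded weights and at least half of the neurons of size $n^{o(1)}$. After a random perturbation of any inverse-polynomial size, one least squares solve for the output layer, with a negligible ridge term, attains the minimax exponent: the risk is at most $n^{-2s/(2s+d)+o(1)}$ for every input distribution. Second, full-batch backpropagation on both layers, started from small weights and run with sufficient-decrease steps, has only a logarithmic worst-case rate until its step sizes add up to $n^{1-o(1)}$. This holds at every polynomial width.

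*Keywords.* Neural Networks, Least Squares Estimation, Backpropagation, Twice-Censored Data, Minimax Rate.

2020 Mathematics Subject Classification. Primary 62G08; Secondary 62N01, 68T07, 41A25.

## 1. Introduction

Since Rumelhart et al. (1986) [20], neural networks have mostly been trained by backpropagation. Their statistical theory mostly concerns a different object, the global least squares minimizer; see Györfi et al. (2002) [7]. For the twice-censored model of Patilea and Rolin (2006) [18], weighted least squares was developed by Kebabi et al. (2011) [10]. Idiou, Bourezaz and Laroussi (2025) [9] applied it to networks with one hidden layer and stated a consistency theorem. Their simulations suggest much more: least squares beats the ordinarily trained network at each number of epochs tried, and is already accurate at the smallest number. Consistency of a global minimizer does not explain this. We study a computable form of the method, which keeps the hidden layer and solves for the output layer. Such solves are used, for example, by Fontenla-Romero et al. (2003) [5] and Galashov et al. (2025) [6].

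Good hidden layers are known to exist. Mhaskar (1996) [17] constructed layers with the optimal approximation order by differentiating the activation with respect to the weights, and Maiorov and Meir (2000) [16] gave a randomized construction. Layers drawn independently of the data, as in Huang et al. (2006) [8], were analysed by Liu et al. (2015) [14], Bach (2017) [1] and Ballarin et al. (2026) [2]. Braun et al. (2024) [3] obtained the rate $n^{-1/2}$, up to logarithms, under a Fourier condition, both for gradient descent and for linear least squares, from specially drawn large weights. In these results the distribution of the initial layer is prescribed. We allow the layer to come from an unspecified algorithm run on the same sample.

Lower bounds for training are also known. Ma and Belkin (2017) [15] showed that gradient descent is very slow for a fixed smooth kernel. Shamir (2018) [21] exploited the smallness of gradients for oscillating targets. Wojtowytsch and E (2020) [24] showed that the risk of mean-field training can decay more slowly than about $t^{-4/(d-2)}$ for Lipschitz targets. We obtain a logarithmic lower bound, for every smoothness and dimension, with both layers trained on a finite noisy sample and no linearization.

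Our upper bound rests on a structural result. When $k$ neurons of moderate size are slightly perturbed, their span lies, up to exponentially small errors, between two polynomial spaces of degree $k^{1/d\pm o(1)}$, wherever the neurons were placed. This is a smoothed analysis in the sense of Spielman and Teng (2004) [22]. It recalls the flat limit of Driscoll and Fornberg (2002) [4], but the weights here do not tend to zero.

Section 2 defines the estimator. Section 3 proves the structural result and the rate, and Section 4 compares the estimator with backpropagation.

## 2. Neural network space

Let $X$ have an arbitrary distribution $\wp$ on $\Omega=[0,1]^d$, let $Y\in[a,b]$, and put $q(x)=E(Y\mid X=x)$. We observe $n$ independent copies of $(X,Z,A)$, where $Z=\max(\min(Y,R),L)$ and
$$A=\begin{cases}0&\text{if }L<Y<R,\\ 1&\text{if }L<R\le Y,\\ 2&\text{if }\min(Y,R)\le L.\end{cases}$$
Let $\pi(y)=P(L<y<R)$. For independent continuous censoring variables, $\pi=F_LS_R$. Given an estimate $\pi_n$ of $\pi$, the empirical loss is
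$$\mathcal L_n(f)=\frac1n\sum_{i=1}^n1_{\{A_i=0\}}\frac{(f(X_i)-Z_i)^2}{\pi_n(Z_i)}.$$

Let $\sigma(u)=1/(1+e^{-u})$. A neuron is a vector $\theta=(w,\nu)\in\mathbb R^{d+1}$, with output $\sigma_\theta(x)=\sigma(w^tx+\nu)$. A hidden layer $\Theta=(\theta_1,\dots,\theta_k)$ defines the space $V(\Theta)$ of networks
$$f_{\zeta,\Theta}=\zeta_0+\sum_{i=1}^k\zeta_i\sigma_{\theta_i},\qquad\zeta\in\mathbb R^{k+1}.$$
Write $\bar f=\max(a,\min(f,b))$. The **refitted estimator** is
$$q_n=\bar f_{\tilde\zeta,\Theta},\qquad \tilde\zeta=\arg\min_\zeta\Big\{\mathcal L_n(f_{\zeta,\Theta})+n^{-1}e^{-k^{1/d}}|\zeta|^2\Big\}.\tag{2.1}$$
It is computed by solving one linear system.

We use the following notation.

- $\Lambda=\log n$, $c_*=(a+b)/2$ and $B_M=[-M,M]^{d+1}$.
- $|\cdot|$ is the Euclidean norm. The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ are those of $L^2(\Omega,dx)$.
- $\mathcal P_m$ is the space of polynomials of degree at most $m$ in each variable.
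- For $s>0$, $\mathcal H_s$ is the set of $q:\Omega\to[a,b]$ such that $q-c_*$ has Hölder norm of order $s$ at most one.

The assumptions are as follows, where $\alpha\ge1$ is fixed, $M\ge2$ and $0<\delta\le1/e$.

- **H1**: $(R,L)$ is independent of $(X,Y)$, and $\pi\ge\pi_0>0$ on $[a,b]$.
- **H2**: $\pi_n$ takes values in $[\pi_0,1]$, and $\Delta_n^2=n^{-1}\sum_{i:A_i=0}(\pi_n-\pi)^2(Z_i)$ satisfies $E\Delta_n^2\le C\Lambda/n$.
- **H3**: $q\in\mathcal H_s$.
- **H4**: On an event of probability at least $1-1/n$, all neurons lie in $B_{n^\alpha}$ and at least half lie in $B_M$. The law of $\Theta$, restricted to this event, has a density bounded by $\delta^{-k(d+1)}$.

Hypothesis H2 is automatic when the censoring law is known, in particular without censoring. Otherwise it is an assumption on the chosen estimator; see [18] for the root-$n$ theory of product-limit estimators.

Hypothesis H4 allows any dependence of $\Theta$ on the data. Its density condition holds if independent uniform noise on $[-\delta,\delta]$ is added to each hidden weight after training.

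Constants $c,C$ may change from line to line. They depend only on $d,s,a,b,\pi_0,\alpha$ and the constant in H2, and $n$ is large. Since $M\ge2$, a constant factor can be absorbed into $M^C$.

Put $W=1_{\{A=0\}}/\pi(Z)$ and let $E_n$ denote the sample mean. By H1, $E[W\varphi(X,Z)]=E\varphi(X,Y)$. By the Cauchy–Schwarz inequality, for $f,g$ bounded by a constant,
$$\Big|\mathcal L_n(f)-\mathcal L_n(g)-E_nW\{(f-Z)^2-(g-Z)^2\}\Big|\le C\Delta_n\{E_nW(f-g)^2\}^{1/2}.\tag{2.2}$$

Finally, $\sigma$ is holomorphic and bounded by one for $|\operatorname{Im}u|\le\pi/2$. Truncating its Chebyshev series on $[-(d+1)M,(d+1)M]$ gives a polynomial $S$ of degree $D$ with
$$\sup_{\theta\in B_M,\ x\in\Omega}|\sigma_\theta(x)-S(w^tx+\nu)|\le e^{-K},\qquad D\le CMK,\tag{2.3}$$
for every $K\ge\log M$.

## 3. Results for the censored least squares estimator

**Theorem 3.1.** *Under H1–H4, for $1\le k\le n$,*
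$$E\int(q_n-q)^2\,d\wp\le C\big(M^C\log(n/\delta)\big)^{2s}k^{-2s/d}+C\,\frac{k\log n}{n}.$$
*In particular, if $k\asymp n^{d/(2s+d)}$, $M=n^{o(1)}$ and $\log(1/\delta)=n^{o(1)}$, the risk is at most $n^{-2s/(2s+d)+o(1)}$.*

For a uniform design this exponent cannot be improved, even without censoring (Stone [23]). The theorem rests on the following description of $V(\Theta)$.

**Theorem 3.2.** *There is $C_0=C_0(d)$ such that the following holds for all $k\ge1$, $M\ge2$ and $0<\delta\le1/e$. Put*
$$m_-=\Big\lfloor\frac{k^{1/d}}{M^{C_0}\log(1/\delta)}\Big\rfloor,\qquad m_+=\big\lceil M^{C_0}k^{1/d}\log(k/\delta)\big\rceil.$$

*(a) Every $\Theta\in B_M^k$ outside a set of Lebesgue measure at most $e^{-k}\delta^{k(d+1)}$ has this property: for each $p\in\mathcal P_{m_-}$ there is $\zeta$ with*
$$\|f_{\zeta,\Theta}-p\|_\infty\le e^{-m_-}\|p\|_\infty,\qquad\sum_i|\zeta_i|\le e^{k^{1/d}/4}\|p\|_\infty.$$

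*(b) Let the neurons be independent, with densities on $B_M$ bounded by $\delta^{-(d+1)}$. With probability at least $1-\delta$, for each $f\in V(\Theta)$ there is $p\in\mathcal P_{m_+}$ with $\|f-p\|_\infty\le e^{-k^{1/d}}\|f\|$.*

We begin with a classical estimate on the propagation of smallness.

**Lemma 3.3.** *Let $h,\rho\in(0,1]$ and $K\ge0$. Let $F$ be holomorphic, with $|F|\le1$, on $\{z\in\mathbb C^r:|\operatorname{Im}z|_\infty<h\}$. Suppose that $|F|\le e^{-K}$ on a real cube of side $\rho$ and centre $y$. Then, for every $y'\in\mathbb R^r$,*
$$|F|\le\exp\big(-c\rho\,e^{-C|y-y'|}K\big)$$
*on the polydisc of radius $h/4$ about $y'$. The constants depend only on $r$ and $h$.*

*Proof.* Apply the two-constants theorem, one variable at a time, in the polydisc of radius $\rho h/2$ about $y$. It gives $|F|\le e^{-cK}$ on the polydisc of radius $\rho h/8$.

Next apply Hadamard's three-circles theorem on complex lines through $y$, with radii $\rho h/8$, $h/4$ and $h$. Since $1/\log(8/\rho)\ge c\rho$, this proves the claim for $y'=y$. With radii $h/4$, $h/2$ and $h$, the same theorem shows that moving the centre by a real vector of length $h/4$ at most halves the exponent. Iterating gives the result. □

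Call a signed measure $\mu$ on $\Omega$ **$m$-visible** if its total variation is at most one and $|\int p\,d\mu|\ge e^{-m}$ for some $p\in\mathcal P_m$ with $\|p\|_\infty\le1$. Put $G_\mu(\theta)=\int\sigma_\theta\,d\mu$. The next lemma says that very few neurons are almost orthogonal to such a measure.

**Lemma 3.4.** *There is $C_1=C_1(d)$ such that, for $m\ge1$, $K>0$ and every $m$-visible $\mu$,*
$$\operatorname{vol}\{\theta\in B_M:|G_\mu(\theta)|\le e^{-K}\}\le M^{C_1}\exp\Big(-\frac K{M^{C_1}m}\Big).$$

*Proof.* Write $G=G_\mu$ and $h=1/(d+1)$. The function $G$ is holomorphic and bounded by one for $|\operatorname{Im}\theta|_\infty<h$.

*Step 1: near the origin.* This step uses the differentiation idea of [17]. A polynomial in $\mathcal P_m$ bounded by one on $\Omega$ has coefficients whose absolute values sum to at most $e^{Cm}$. Hence $|\int x^\beta d\mu|\ge e^{-Cm}$ for some multi-index $\beta$ of order at most $dm$.

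Choose $e\in\{0,1\}$ so that $j=\beta_1+\dots+\beta_d+e$ is odd. The poles of $\sigma$ are the odd multiples of $i\pi$, each with residue one, so its $j$th Taylor coefficient at zero has modulus at least $4^{-j-1}$. The coefficient of $w^\beta\nu^e$ in $G$ is the product of this Taylor coefficient, a multinomial coefficient and $\int x^\beta d\mu$. Cauchy's inequality gives
$$\sup\{|G(\theta)|:\theta\in\mathbb C^{d+1},\ |\theta|_\infty\le h/4\}\ge e^{-Cm}.\tag{3.1}$$

*Step 2: throughout $B_M$.* A direct use of Lemma 3.3 would lose a factor exponential in $M$. We avoid this by moving along rays in logarithmic coordinates.

Cover $B_M$ by at most $CM^{d+1}$ cubes of diameter $h/12$. Suppose that $|G|\le e^{-K_0}$ on one of them, and let $\theta$ lie in the concentric cube of half the side.

The function $\sigma$ is bounded on the double sector $|\operatorname{Im}u|\le|\operatorname{Re}u|$. Thus $\tau\mapsto G(e^\tau\theta)$ is holomorphic and bounded by an absolute constant for $|\operatorname{Im}\tau|<\pi/4$. Its modulus is at most $e^{-K_0}$ for real $|\tau|\le c/M$. Lemma 3.3, evaluated at $\tau=-\log M$, yields
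$$|G(\theta/M)|\le C\exp(-K_0/M^C).$$
The points $\theta/M$ fill a cube of side $c/M$ inside $B_2$. A second application of Lemma 3.3 contradicts (3.1) if $K_0=M^{C'}m$ with $C'$ large. For this $K_0$, each cube therefore contains a point $\theta'$ with $|G(\theta')|\ge e^{-K_0}$.

*Step 3: the sublevel set.* We use Cartan's estimate [11, Chapter I, Theorem 11] in the following form. If $F$ is holomorphic and bounded by one on $|z|\le\varrho$, and $|F(0)|\ge e^{-K_0}$, then
$$\{z\in[-\varrho/6,\varrho/6]:|F(z)|\le e^{-K}\}$$
has length at most $C\varrho e^{-K/K_0}$. Apply this with $\varrho=h/2$ on each real line through $\theta'$. Integrate in polar coordinates and sum over the cubes. □

*Proof of Theorem 3.2.* (a) Put $m=m_-$. For $m=0$ take $\zeta=0$, so assume $m\ge1$. Let $K=M^{C_2}m\log(1/\delta)$, with $C_2$ so large that the bound in Lemma 3.4 is at most
$$v=\big(\delta/(12M)\big)^{2(d+1)}.$$
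By (2.3) there are $p_\theta\in\mathcal P_D$, continuous in $\theta$, with $\|\sigma_\theta-p_\theta\|_\infty\le e^{-2K}$ and $D\le CMK$. Put $r=(D+1)^d$. Taking first $C_2$ and then $C_0$ large, we have
$$2r+1\le e^K,\qquad r\le k/2,\qquad 2K\le k^{1/d}/4.$$

Call $\Theta$ bad if some $p\in\mathcal P_m$ with $\|p\|_\infty=1$ lies at uniform distance greater than $e^{-m}$ from
$$\Big\{\sum_{i=1}^k\zeta_i\sigma_{\theta_i}:\sum_i|\zeta_i|\le e^{2K}\Big\}.$$
For a bad layer, the Hahn–Banach theorem gives $\mu$ of total variation at most one with
$$\int p\,d\mu-e^{2K}\max_i|G_\mu(\theta_i)|>e^{-m}.$$
Thus $\mu$ is $m$-visible and $|G_\mu(\theta_i)|\le e^{-2K}$ for all $i$.

This measure depends on the whole layer. We reduce the dependence to $r$ neurons, in the manner of sample compression [13]. Among $p_{\theta_1},\dots,p_{\theta_k}$, choose a basis of their span with maximal absolute determinant, and let $I$ be its index set. Then $|I|\le r$. By Cramer's rule, every $p_{\theta_i}$ is a combination of this basis with coefficients in $[-1,1]$. Consequently, for every $\mu'$ of total variation at most one,
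$$\max_{i\in I}|G_{\mu'}(\theta_i)|\le e^{-2K}\quad\Longrightarrow\quad\max_{i\le k}|G_{\mu'}(\theta_i)|\le(2r+1)e^{-2K}\le e^{-K}.\tag{3.2}$$

Fix $I$ and $(\theta_i)_{i\in I}$. If these can be completed to a bad layer with index set $I$, choose one $m$-visible $\mu'$ satisfying the left side of (3.2). In every such completion, each of the remaining neurons lies in the same set $\{|G_{\mu'}|\le e^{-K}\}$, of volume at most $v$. There are at least $k/2$ such neurons. By Fubini's theorem and a sum over $I$, the bad layers have measure at most
$$2^k(2M)^{k(d+1)}v^{k/2}\le e^{-k}\delta^{k(d+1)}.$$

(b) Take $m=\lceil Ck^{1/d}\rceil$, with $C$ such that $k<(m+1)^d\le e^m$. Fix $i$ and condition on the other neurons. There is $p\in\mathcal P_m$ with $\|p\|=1$ that is orthogonal to the constants and to all $\sigma_{\theta_j}$, $j\ne i$.

Expansion in Legendre polynomials gives $\|p\|_\infty\le(m+1)^d$, so $\mu=p\,dx$ is $m$-visible. Let $K=M^{C_2}m\log(k/\delta)$, with $C_2$ large. By Lemma 3.4, $|G_\mu(\theta_i)|>e^{-K}$ except with probability $\delta/k$.

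For $f=f_{\zeta,\Theta}$ we have $\langle f,p\rangle=\zeta_iG_\mu(\theta_i)$. Hence, with probability at least $1-\delta$,
$$|\zeta_i|\le e^K\|f\|\qquad\text{for all }1\le i\le k\text{ and all }f\in V(\Theta).$$
Approximate each neuron within $e^{-3K}$ by (2.3). The degree is at most $m_+$ for $C_0$ large, and the total error is at most $ke^{-2K}\|f\|\le e^{-k^{1/d}}\|f\|$. □

The output weights in part (a) can be exponentially large. The next lemma shows that this has no effect on the order of the estimation error. Let $\mathcal F$ consist of the truncations $\bar f_{\zeta,\Theta}$ with all $\theta_i\in B_{n^\alpha}$ and all $|\zeta_i|\le e^n$. For a function $f$, put
$$u(f)=\int(f-q)^2d\wp,\qquad\hat u(f)=E_nW(f-q)^2,\qquad\ell_f=(f-Z)^2-(q-Z)^2.$$

**Lemma 3.5.** *Under H1, for $k\le n$, there is a random variable $\xi\ge0$ with $E\xi\le Ck\Lambda/n$ such that, for all $f\in\mathcal F$,*
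$$\hat u(f)\le2u(f)+\xi,\qquad u(f)\le E_nW\ell_f+\tfrac18\big(u(f)+\hat u(f)\big)+\xi.$$

*Proof.* By (2.3), replacing $\sigma$ by a polynomial of degree $n^C$ changes each of these networks by at most $1/n$. At any $n$ inputs, the resulting values are polynomials of degree $n^C$ in the $k(d+2)+1$ parameters. Compare them with the levels of a grid of mesh $1/n$ on $[a,b]$.

A family of $N$ polynomials of degree at most $D$ in $r$ variables has at most $(CND)^r$ sign vectors [19]. Thus, on any $n$ inputs, $\mathcal F$ has a uniform $C/n$-net of size $e^H$, with $H\le Ck\Lambda$.

Let $\varphi$ range over the bounded functions $W(f-q)^2$ and $W\ell_f$, and fix $\kappa>0$. We use offset symmetrization [12]. A ghost sample and independent random signs $\epsilon_i$ give
$$E\sup_\varphi\big\{|(E_n-E)\varphi|-\kappa(E_n+E)\varphi^2\big\}_+\le2E\sup_\varphi\big\{|E_n\epsilon\varphi|-\kappa E_n\varphi^2\big\}_+.$$
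For fixed values $\varphi_i$ we have $E\exp(2\kappa\sum\epsilon_i\varphi_i-2\kappa^2\sum\varphi_i^2)\le1$. Taking the maximum over the net bounds the right side by $C_\kappa(H+1)/n$.

Both kinds of function satisfy $\varphi^2\le CW(f-q)^2$ and $E\varphi=u(f)$. A small fixed $\kappa$ gives both inequalities. □

*Proof of Theorem 3.1.* Apply Theorem 3.2(a) with $k'=\lceil k/2\rceil$ and $\delta'=(\delta/(4n^\alpha))^2$, and let $m$ be the resulting degree. If $m=0$, the claimed bound is trivial, because $q_n$ and $q$ take values in $[a,b]$.

The layers in $B_{n^\alpha}^k$ that contain an exceptional sublayer from $B_M^{k'}$ have measure at most
$$2^k(2n^\alpha)^{k(d+1)}e^{-k'}\delta'^{\,k'(d+1)}\le e^{-k/2}\delta^{k(d+1)}.$$
By H4, outside an event of probability $1/n+e^{-k/2}$, the layer lies in $B_{n^\alpha}^k$ and has a sublayer with property (a). We work outside this event.

By Jackson's theorem there is a nonrandom $p\in\mathcal P_m$ with $\|p-q\|_\infty\le Cm^{-s}$. Property (a) supplies a network within $Ce^{-m}$ of $p$ whose penalty in (2.1) is at most $C/n$. Truncation does not increase the loss, so
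$$\mathcal L_n(q_n)\le\mathcal L_n(p)+Ce^{-m}+C/n.$$
Comparison with $\zeta=0$ shows that $|\tilde\zeta|^2\le Cne^{k^{1/d}}$, whence $q_n\in\mathcal F$. Subtract $\mathcal L_n(q)$ and apply (2.2) on both sides:
$$E_nW\ell_{q_n}\le|E_nW\ell_p|+\tfrac18\hat u(q_n)+C\big(m^{-2s}+\Delta_n^2+1/n\big).$$
Lemma 3.5 now gives
$$u(q_n)\le C\big(|E_nW\ell_p|+m^{-2s}+\Delta_n^2+\xi+1/n\big).$$
The variable $W\ell_p$ has mean and variance at most $Cm^{-2s}$, so $E|E_nW\ell_p|\le C(m^{-2s}+1/n)$. Take expectations, add the contribution of the excluded event, and use H2 and $m\ge k^{1/d}/(M^C\log(n/\delta))$. □

## 4. Comparison with backpropagation

Write $\vartheta=(\zeta,\Theta)$, and regard $\mathcal L_n$ as a function of $\vartheta$. One epoch of full-batch backpropagation updates both layers by
$$\vartheta^{j+1}=\vartheta^j-\eta_j\nabla\mathcal L_n(\vartheta^j).$$
Let $f_j$ be the network after $j$ epochs, and call $t_j=\eta_0+\dots+\eta_{j-1}$ the training time. A run is **standard** if it satisfies two conditions.

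- **Small initialization:** all $\theta_i^0\in B_\Lambda$, $|\zeta^0|\le\Lambda$, and $\mathcal L_n(\vartheta^0)\le\Lambda^2$.
- **Sufficient decrease:** $0<\eta_j\le1$ and $\mathcal L_n(\vartheta^{j+1})\le\mathcal L_n(\vartheta^j)-\frac12\eta_j|\nabla\mathcal L_n(\vartheta^j)|^2$.

For $k\le n^\alpha$, the first condition holds with probability tending to one for independent centred Gaussian or uniform weights with variance $O(1)$ in the hidden layer and $O(1/k)$ in the output layer. The second holds for small enough steps and can be enforced by backtracking.

### 4.1. Results

**Theorem 4.1.** *Assume H1 and H2, and let $X$ be uniform on $\Omega$. There is a constant $C$ such that the following holds for large $n$. Choose $T$ and $\varepsilon$ in either of these ways:*

*(i) $T=n/\Lambda^C$ and $\varepsilon=\Lambda^{-C}$;*

*(ii) $1\le T\le n^{1+2/(2s+d)}/\Lambda^C$ and $\varepsilon=T^{-2s/(2s+d+2)}/\Lambda^C$.*

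*Then there is $q\in\mathcal H_s$, depending on $n$ and $T$, with this property. If $E(Y\mid X)=q(X)$, then with probability at least $1-C/\Lambda$, every standard run of every width $k\le n^\alpha$ satisfies*
$$\|f_j-q\|^2\ge\|\bar f_j-q\|^2\ge\varepsilon\qquad\text{whenever }t_j\le T.$$

Thus the worst-case rate is only logarithmic up to time $n^{1-o(1)}$, and the minimax exponent requires time at least $n^{1+2/(2s+d)-o(1)}$. Refitting attains that exponent much earlier.

**Corollary 4.2.** *Assume H1–H3 and $k\asymp n^{d/(2s+d)}$. In each of the following cases, the estimator (2.1) has risk at most $n^{-2s/(2s+d)+o(1)}$, uniformly in $q$ and $\wp$.*

*(a) A run that is standard with probability at least $1-1/n$ is stopped by any rule, within a fixed time budget $kn^{o(1)}$. Independent uniform noise on $[-n^{-\alpha},n^{-\alpha}]$ is then added to each hidden weight.*

*(b) No noise is added. The initial weights are independent of one another and of the data, uniform on $[-1,1]$ in the hidden layer and on $[-k^{-1/2},k^{-1/2}]$ in the output layer. The step $\eta\le c/k$ and the number of epochs $J\ge0$ are fixed in advance, with $\eta J\le n^{o(1)}$.*

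Both results use a bound on the distance travelled by the weights. It rests on the fact that the constant $c_*$ is represented by the same output weights for every hidden layer.

**Lemma 4.3.** *Let $\gamma\ge0$. If a standard run satisfies $t_J\le n^3$ and $\mathcal L_n(\vartheta^J)\ge\mathcal L_n(c_*)-\gamma$, then*
$$|\vartheta^J-\vartheta^0|\le C\big(\Lambda^2+\sqrt{\gamma t_J}\big).$$

*Proof.* Put $e_j=\mathcal L_n(\vartheta^j)-\mathcal L_n(c_*)$ and $\zeta^*=(c_*,0,\dots,0)$. Sufficient decrease reads
$$|\vartheta^{j+1}-\vartheta^j|^2\le2\eta_j(e_j-e_{j+1}).\tag{4.1}$$
The loss is convex in $\zeta$, so $\nabla_\zeta\mathcal L_n(\vartheta^j)^t(\zeta^j-\zeta^*)\ge e_j$. Together with (4.1), this gives
$$|\zeta^{j+1}-\zeta^*|^2\le|\zeta^j-\zeta^*|^2-2\eta_je_{j+1}.$$
Summing and using the monotonicity of $e_j$, we obtain $t_je_j\le C\Lambda^2$.

For $\tau=1,2,4,\dots$, group the steps $j<J$ with $\tau\le t_j<2\tau$. Their sizes add up to at most $2\tau$, and together they reduce the loss by at most $C\Lambda^2/\tau+\gamma$. By (4.1) and the Cauchy–Schwarz inequality, their total length is at most $C(\Lambda+\sqrt{\gamma\tau})$.

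The steps with $t_j<1$ have total length at most $2\Lambda$, since the initial loss is at most $\Lambda^2$. There are at most $C\Lambda$ groups, and the lemma follows. □

*Proof of Theorem 4.1.* For $\Lambda^3\le M\le n$ and an integer $N\ge0$, let $\mathcal G$ be the class of networks of width at most $n^\alpha$, with all weights bounded by $n^2$ and at most $N$ neurons outside $B_M$.

By (2.3), the neurons inside $B_M$ contribute a function within $n^{-2}$ of a polynomial in $\mathcal P_D$ bounded by $n^C$, where $D=\lceil CM\Lambda\rceil$. Discretize this polynomial and the weights of the remaining neurons. We obtain a uniform $1/n$-net of $\mathcal G$ on $\Omega$ of size at most $e^H$, where
$$H=C\Lambda\big((M\Lambda)^d+N\big).$$

For $f\in\mathcal G$, put $g=\bar f-c_*$. We shall construct $q=c_*+h\in\mathcal H_s$ and $0\le\gamma_0\le\|h\|^2/4$ such that
$$\langle g,h\rangle\le\tfrac18\|g\|^2+\gamma_0\qquad\text{for all }f\in\mathcal G.\tag{4.2}$$
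This implies
$$\|\bar f-q\|^2=\|g-h\|^2\ge\|h\|^2/2\qquad\text{for all }f\in\mathcal G.\tag{4.3}$$

*Step 1: no network in $\mathcal G$ fits much better than the constant.* The bounded variable $W\{(\bar f-Z)^2-(c_*-Z)^2\}$ has mean $\|g\|^2-2\langle g,h\rangle$. It and $Wg^2$ have variances at most $C\|g\|^2$. By Bernstein's inequality on the net, with probability at least $1-1/n$, all $f\in\mathcal G$ satisfy
$$E_nW\{(\bar f-Z)^2-(c_*-Z)^2\}\ge\tfrac34\|g\|^2-2\langle g,h\rangle-CH/n,$$
$$E_nWg^2\le2\|g\|^2+CH/n.$$
By H2, we have $\Delta_n^2\le\Lambda^2/n\le H/n$ except with probability $C/\Lambda$. On these events, (2.2) and (4.2) give
$$\mathcal L_n(f)\ge\mathcal L_n(\bar f)\ge\mathcal L_n(c_*)-\gamma\quad\text{for all }f\in\mathcal G,\qquad\gamma=C(\gamma_0+H/n).\tag{4.4}$$

*Step 2: the run stays in $\mathcal G$.* Put $\varrho=\frac12M\sqrt{N+1}$, and suppose that $T\le n^3$ and
$$\varrho\le n^2/2,\qquad\gamma T\le c\varrho^2,\tag{4.5}$$
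with $c$ small. A neuron must move by more than $M/2$ to leave $B_M$. Hence every $\vartheta$ within distance $\varrho$ of $\vartheta^0$ defines a network in $\mathcal G$.

Assume $|\vartheta^j-\vartheta^0|\le\varrho/2$ and $t_{j+1}\le T$. By (4.1), the next step has length at most $\sqrt2\Lambda\le\varrho/2$, so $f_{j+1}\in\mathcal G$. By (4.4) and Lemma 4.3,
$$|\vartheta^{j+1}-\vartheta^0|\le C\big(\Lambda^2+\sqrt{\gamma T}\big)\le\varrho/2.$$
By induction, (4.3) applies to all iterates up to time $T$. It remains to arrange (4.2) and (4.5).

*Step 3: case (i).* Take $M=\Lambda^3$ and $N=0$. Let $h$ be the normalized Legendre polynomial on $[0,1]$ of degree $D+1$ in $x_1$, multiplied by $D^{-C'}$. For $C'$ large, Markov's inequality for polynomials shows that $c_*+h\in\mathcal H_s$.

Let $f\in\mathcal G$, and choose $p\in\mathcal P_D$ within $n^{-2}$ of $f-c_*$. There are two cases.

- If $\|p\|_\infty\le(b-a)/4$, then $\bar f=f$. Orthogonality gives $\langle g,h\rangle\le n^{-2}$.
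- Otherwise, Markov's inequality gives $|p|\ge\|p\|_\infty/2$ on a set of volume at least $cD^{-2d}$. For $C'$ large, $\|g\|\ge cD^{-d}\ge8\|h\|$, and so $\langle g,h\rangle\le\|g\|^2/8$.

Thus (4.2) holds with $\gamma_0=n^{-2}$. We have $\gamma\le C\Lambda^{4d+1}/n$, so (4.5) holds for $T\le n/\Lambda^{4d}$. Finally, $\|h\|^2=D^{-2C'}\ge\Lambda^{-C}$.

*Step 4: case (ii).* Take
$$M=\Lambda^3T^{1/(2s+d+2)},\qquad N=\lfloor M^d\rfloor,\qquad m=\lceil M\Lambda^3\rceil.$$
The restriction on $T$ ensures $m^{2s+d}\le n$. We also have $H\le Cm^d/\Lambda$.

Fix a nonzero smooth function $\psi$ supported in the interior of $\Omega$. With independent random signs $\epsilon_l$, put
$$h(x)=cm^{-s}\sum_{l\in\{0,\dots,m-1\}^d}\epsilon_l\,\psi(mx-l).$$
For $c$ small, $c_*+h\in\mathcal H_s$ and $\|h\|^2\asymp m^{-2s}$.

For fixed $g$, Bessel's inequality shows that $\langle g,h\rangle$ is sub-Gaussian with variance parameter $Cm^{-2s-d}\|g\|^2$. Hence
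$$E\exp\big\{cm^{2s+d}\big(\langle g,h\rangle-\|g\|^2/8\big)\big\}\le1.$$
Taking the maximum over the net, we find signs for which (4.2) holds with
$$\gamma_0=CHm^{-2s-d}\le Cm^{-2s}/\Lambda\le\|h\|^2/4.$$
Moreover, $\varrho\le n^{3/2}$ and $\gamma T\le CM^{-2s}T/\Lambda\le CM^{d+2}/\Lambda$, which gives (4.5). Since $m^{-2s}\ge c\Lambda^{-12s}T^{-2s/(2s+d+2)}$, the proof is complete. □

*Proof of Corollary 4.2.* It suffices to verify H4 with $M$ and $\log(1/\delta)$ of size $n^{o(1)}$. The loss is nonnegative, so Lemma 4.3 always applies with $\gamma=C$.

(a) The total squared displacement is at most $kn^{o(1)}$. All neurons therefore lie in $B_n$ after the perturbation, and at least half have size $n^{o(1)}$. The added noise gives $\delta=n^{-\alpha}$.

(b) By Hoeffding's inequality at the $n$ sample points, $\mathcal L_n(\vartheta^0)\le\Lambda^2$ with probability at least $1-1/n$. We work on this event and condition on the data.

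The Hessian of $\mathcal L_n$ is an average, with bounded weights, of
$$2\nabla f\,\nabla f^t+2(f-Z)\nabla^2f.$$
Here $|\nabla f|^2\le C(k+|\zeta|^2)$, and $\nabla^2f$ is block diagonal, its $i$th block having norm at most $C(1+|\zeta_i|)$. On the convex set $\mathcal K=\{|\zeta|\le k^{1/4}\}$ we have $|f|\le Ck^{3/4}$. On this set the Hessian therefore has operator norm at most $Ck$ and trace norm at most $Ck(1+\mathcal L_n^{1/2})$.

For $c$ small, the map $\vartheta\mapsto\vartheta-\eta\nabla\mathcal L_n(\vartheta)$ is injective on $\mathcal K$, and every step within $\mathcal K$ has sufficient decrease. A step from a point of $\mathcal K$ with loss at most $\Lambda^2$ has length at most $C\eta\sqrt k\,\Lambda\le1$. By induction and Lemma 4.3, the run is standard and stays within distance $n^{o(1)}$ of its start. In particular it stays in $\mathcal K$, and all neurons have size $n^{o(1)}$.

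Since $1-x\ge e^{-2|x|}$ for $|x|\le1/2$, each step has Jacobian determinant at least $e^{-C\eta k\Lambda}$. The initial density is at most $k^{(k+1)/2}$. Change variables and integrate out $\zeta$ over $\{|\zeta|\le k^{1/4}\}$. On our event, the density of $\Theta^J$ is at most
$$\exp\{Ck(1+\eta J)\Lambda\}.$$
This bound does not depend on the data. Hence H4 holds with $\log(1/\delta)=C(1+\eta J)\Lambda=n^{o(1)}$. □

### 4.2. Interpretation and conclusion

Take $k\asymp n^{d/(2s+d)}$, the initialization of Corollary 4.2(b), and the step $\eta=c/k$. Backpropagation alone has a logarithmic worst-case rate for its first $kn^{1-o(1)}$ epochs. One least squares solve attains the minimax exponent after any prescribed number of epochs from $0$ to $k$. This is a rigorous counterpart of the advantage reported in [9], although we do not claim to reproduce that implementation.

Theorem 3.2(b) shows the other side of this insensitivity to training. Under its assumptions, consider
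$$q(x)=c_*+cm_+^{-s}\cos(4\pi m_+x_1)\in\mathcal H_s.$$
On each line parallel to the first axis, a polynomial in $\mathcal P_{m_+}$ keeps its sign on at least half of the periods of the cosine. Applying part (b) to $f-c_*$ shows that, for large $k$ and with probability at least $1-\delta$, every $f\in V(\Theta)$ has $\|f-q\|\ge cm_+^{-s}$. If $M$ and $\log(1/\delta)$ are $k^{o(1)}$, the worst-case approximation exponent is therefore exactly $s/d$. This remains so for targets that depend on one coordinate, even if all neurons pointed along that coordinate before the perturbation.

The results have limits. The estimator (2.1) uses output weights that may be exponential in $k^{1/d}$, so it requires growing numerical precision. Some restriction like H4 is necessary, since identical neurons, or neurons saturated on all of $\Omega$, are of no use to it. Theorem 4.1 is a worst-case statement up to the stated times. It does not cover longer runs, large initial weights or preconditioned methods.

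## References

1. Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. Journal of Machine Learning Research, 18(21), 1-38.
2. Ballarin, G., Gonon, L., & Grigoryeva, L. (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.
3. Braun, A., Kohler, M., Langer, S., & Walk, H. (2024). Convergence rates for shallow neural networks learned by gradient descent. Bernoulli, 30(1), 475-502.
4. Driscoll, T. A., & Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. Computers & Mathematics with Applications, 43, 413-422.
5. Fontenla-Romero, O., Erdogmus, D., Principe, J. C., Alonso-Betanzos, A., & Castillo, E. (2003). Linear least-squares based methods for neural networks learning. Lecture Notes in Computer Science, 2714, 84-91.
6. Galashov, A., Da Costa, N., Xu, L., Hennig, P., & Gretton, A. (2025). Closed-form last layer optimization. arXiv:2510.04606.
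7. Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). A Distribution-Free Theory of Nonparametric Regression. Springer, New York.
8. Huang, G.-B., Zhu, Q.-Y., & Siew, C.-K. (2006). Extreme learning machine: theory and applications. Neurocomputing, 70, 489-501.
9. Idiou, G., Bourezaz, H., & Laroussi, I. (2025). Neural network and least square estimator. Gulf Journal of Mathematics, 20(2), 147-161.
10. Kebabi, K., Laroussi, I., & Messaci, F. (2011). Least squares estimators of the regression function with twice censored data. Statistics and Probability Letters, 81(11), 1588-1593.
11. Levin, B. Ya. (1980). Distribution of Zeros of Entire Functions, revised edition. American Mathematical Society, Providence.
12. Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. Proceedings of the 28th Conference on Learning Theory.
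13. Littlestone, N., & Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.
14. Liu, X., Lin, S., Fang, J., & Xu, Z. (2015). Is extreme learning machine feasible? A theoretical assessment (Part I). IEEE Transactions on Neural Networks and Learning Systems, 26(1), 7-20.
15. Ma, S., & Belkin, M. (2017). Diving into the shallows: a computational perspective on large-scale shallow learning. Advances in Neural Information Processing Systems, 30.
16. Maiorov, V. E., & Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. Advances in Computational Mathematics, 13, 79-103.
17. Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. Neural Computation, 8(1), 164-177.
18. Patilea, V., & Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. Annals of Statistics, 34(2), 925-938.
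19. Pollack, R., & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. Comptes Rendus de l'Académie des Sciences, Série I, 316, 573-577.
20. Rumelhart, D. E., Hinton, G. E., & Williams, R. J. (1986). Learning representations by back-propagating errors. Nature, 323, 533-536.
21. Shamir, O. (2018). Distribution-specific hardness of learning neural networks. Journal of Machine Learning Research, 19(32), 1-29.
22. Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 51(3), 385-463.
23. Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. Annals of Statistics, 10(4), 1040-1053.
24. Wojtowytsch, S., & E, W. (2020). Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. IEEE Transactions on Artificial Intelligence, 1(2), 121-129.
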